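# The Exact Price of Approximate Inference in Learning to Diversify from Implicit Feedback

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system that diversifies its results can optimize its own model of the user only approximately. Raman, Shivaswamy and Joachims bounded the regret of learning such a model from α-informative feedback when inference has approximation factor 1/(1+β). Their bound is vacuous once α ≤ β, which for greedy inference means α ≤ 0.58. We show that a modified perceptron earns, asymptotically, a fraction α/(α+β) of the optimal utility for every α, without knowing α or β. This fraction and the sensitivity to noise are exactly optimal for learners that use inference as a black box, and the rate $1/\sqrt T$ is optimal even in fixed dimension. For submodular utilities the fraction is $(e-1)\alpha/(1+(e-1)\alpha)$, and no polynomial-time learner exceeds it unless NP ⊆ P/poly. We also find the optimal fraction for utilities of unknown curvature, and for weak feedback that changes few documents.

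**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning; F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Theory, Algorithms

**Keywords:** Coactive Learning, Approximate Inference, Submodularity, Lower Bounds

## 1. INTRODUCTION

Choosing a few documents that together cover a user's interests is NP-hard, so retrieval and recommendation systems settle for approximate solutions. This makes feedback ambiguous. Suppose a news portal shows five stories, and the reader skips two of them in favor of stories further down. Perhaps the portal has misjudged her interests. Perhaps it has judged them correctly, and she has merely found a combination that its optimizer missed. Corrections of the second kind can make her feedback look helpful every day while never revealing the topic she cares about most.

Raman, Shivaswamy and Joachims [17] analyzed learning in this situation. In their model, feedback closes a fraction α of the gap to the optimum, and inference has approximation factor 1/(1+β). Their main theorem bounds the average regret by a noise term, a vanishing term, and a permanent term equal to β/α times an upper bound on the utility. It leaves open whether anything can be guaranteed when α ≤ β, and whether weak feedback must amplify the approximation error at all.

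In this paper, we answer both questions. A small change to the update replaces α by α+β in all three terms, and makes the permanent term a fraction of the optimal utility. Most of our effort goes into showing that the resulting guarantee is the best possible. In particular, the offline ratio $1-1/e$ is out of reach for efficient learners whenever α < 1. In each setting below, the best attainable fraction of the optimal utility is α/(α+β), up to an arbitrarily small error.

| Setting | Value of β | Algorithm | Lower bound |
|---|---|---|---|
| Black-box inference | that of the oracle | Theorem 1 | Theorem 5 |
| Monotone submodular features | $1/(e-1)$ | Theorem 1 | Theorem 7 |
| Utility of unknown curvature $c$ | $c/(e-c)$ | Theorem 3 | Theorem 8(a) |
| At most $s$ of $k$ documents changed, small α | $s/k$ | Corollary 2 | Theorem 8(b) |

## 2. RELATED WORK

Coactive learning is due to Shivaswamy and Joachims [19], who obtained $O(1/\sqrt T)$ average regret with exact inference. The closest work to ours is [17], whose model and clipped perceptron argument we adopt. Later papers treat submodular utilities of a population of users [16], and the effort of an expert who corrects a locally optimal solver [8]. These measure performance differently. We know of no earlier improvement of the permanent term in [17], and of no lower bound on its dependence on α.

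With exact inference, much faster rates are now known under the names contextual recommendation and online inverse optimization. For $m$ features and optimal feedback, the total regret has been reduced from $O(m\log T)$ [9] to $O(m)$ (see [3]) and then to the optimal $O(\sqrt m)$ [18, 10]. These methods optimize exactly over the feasible outputs, which is intractable for diversified results. We do not improve on them at β = 0. Theorem 5 shows that their horizon-free rates have no black-box analogue for β > 0.

Several of our tools come from elsewhere. Scaling a target by the approximation ratio is central to online optimization with approximation algorithms [11] and to Garber and Massalha's version [7] of Blackwell approachability [2]. Those works observe payoffs and retain the offline ratio, whereas here the utility is never observed and the offline ratio is unattainable. We use the overlap analysis of the greedy algorithm by Laitila and Moilanen [13], and the curvature algorithm of Sviridenko, Vondrák and Ward [20]. Our computational lower bounds build on Feige's theorem [5] and on a planted function in the style of Nemhauser and Wolsey [14]. Supplying earlier solutions to a circuit as advice follows the student–teacher argument of [12].

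## 3. LEARNING PROBLEM AND MODEL

In round $t=0,\dots,T-1$, a context $\mathbf x_t$ determines a finite set of feasible outputs. Each output $\mathbf y$ has a feature vector $\phi_t(\mathbf y)\in\mathbf R^m$ with $\phi_t(\mathbf y)\ge0$ and Euclidean norm $\|\phi_t(\mathbf y)\|\le R$. Its utility is

$$U_t(\mathbf y)=\mathbf w^\top\phi_t(\mathbf y)$$

for a fixed unknown $\mathbf w\ge 0$. Let $\mathbf y_t^*$ maximize $U_t$.

The learner presents $\mathbf y_t$ and receives a feasible output $\bar{\mathbf y}_t$ from the user. Write $r_t=U_t(\mathbf y_t^*)-U_t(\mathbf y_t)$. For $\alpha\in(0,1]$, the feedback is **α-informative** with slack $\xi_t\in\mathbf R$ if

$$U_t(\bar{\mathbf y}_t)-U_t(\mathbf y_t)\ \ge\ \alpha r_t-\xi_t. \tag{1}$$

It is **strictly α-informative** if (1) holds with $\xi_t=0$. The average regret, optimal utility and slack are

$$REG_T=\frac1T\sum_t r_t,\qquad OPT_T=\frac1T\sum_tU_t(\mathbf y_t^*),\qquad \Xi_T=\frac1T\sum_t\xi_t .$$

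A **β-oracle** takes a vector $\mathbf v\ge0$ and returns a feasible $\mathbf y$ such that $(1+\beta)\mathbf v^\top\phi_t(\mathbf y)\ge\mathbf v^\top\phi_t(\mathbf y')$ for all feasible $\mathbf y'$. Given such an oracle with β ≤ 2, Theorem 1 and Corollary 2 of [17] state that

$$REG_T\le\frac{\Xi_T}{\alpha}+\frac{\beta R\|\mathbf w\|}{\alpha}+\frac{\sqrt{8-2\beta^2}\,R\|\mathbf w\|}{\alpha\sqrt T}. \tag{2}$$

Every learner has $REG_T\le OPT_T\le R\|\mathbf w\|$. So even with zero slack, (2) carries no information when α ≤ β.

## 4. MODELING DIVERSITY AND INFERENCE

In the **submodular model**, $\mathbf x_t$ is a corpus and the feasible outputs are its subsets of exactly $k$ documents. Each coordinate of $\phi_t$ is a monotone submodular function on all subsets of $\mathbf x_t$, with value zero on the empty set. The main examples in [17] aggregate a non-negative document feature by its sum (LIN) or by its maximum (MAX).

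The greedy algorithm adds a document of largest marginal value $k$ times. Its approximation factor is $1-1/e$ [15], so it is a β-oracle with $\beta=1/(e-1)\approx0.58$. (The value $1/(e+1)$ printed in [17] does not correspond to this factor.)

How much diversity a user wants can be measured by **curvature** [4]. The utility $U_t$ has curvature at most $c\in[0,1]$ if

$$U_t(\mathbf x_t)-U_t(\mathbf x_t\setminus\{d\})\ge(1-c)\,U_t(\{d\})\quad\text{for all } d\in\mathbf x_t .$$

For example, suppose LIN and MAX features are stacked, and the MAX features supply at most a share $c$ of the utility of each single document. Then the curvature is at most $c$.

## 5. ONLINE LEARNING ALGORITHMS

Section 5.1 gives the main algorithm and its regret bound. Section 5.2 adapts it to the user's curvature, and Section 5.3 gives a multiplicative version.

### 5.1 Rescaled Perceptron

With approximate inference, the feedback may score higher than the presented output even under the current weights. The update of [17] then lengthens the weight vector along its current direction. The **Rescaled Perceptron** first scales up the presented features until this advantage disappears. Below, $[\cdot]_+$ sets negative coordinates to zero.

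> **Algorithm 1** Rescaled Perceptron.
>
> Set $\mathbf w_0=\mathbf 0$. For $t=0,\dots,T-1$:
> 1. Present the oracle's answer $\mathbf y_t$ for $\mathbf w_t$, and receive $\bar{\mathbf y}_t$.
> 2. Let $\beta_t$ be the least number $b\ge0$ with $\mathbf w_t^\top\phi_t(\bar{\mathbf y}_t)\le(1+b)\,\mathbf w_t^\top\phi_t(\mathbf y_t)$.
> 3. Set $\mathbf g_t=\phi_t(\bar{\mathbf y}_t)-(1+\beta_t)\phi_t(\mathbf y_t)$.
> 4. Set $\mathbf w_{t+1}=[\mathbf w_t+\mathbf g_t]_+$.

With a β-oracle, $\beta_t$ exists and is at most β. The algorithm has no parameters and calls the oracle once per round.

**THEOREM 1.** *With a β-oracle, Algorithm 1 satisfies*

$$REG_T\le\frac{\Xi_T}{\alpha+\beta}+\frac{\beta\,OPT_T}{\alpha+\beta}+\frac{\sqrt{1+(1+\beta)^2}\,R\|\mathbf w\|}{(\alpha+\beta)\sqrt T}. \tag{3}$$

*The bound also holds with β replaced by any number that is at least $\max_t\beta_t$.*

PROOF. Step 2 ensures $\mathbf w_t^\top\mathbf g_t\le0$. Feature vectors have non-negative inner products, so $\|\mathbf g_t\|\le G:=\sqrt{1+(1+\beta)^2}\,R$. Clipping does not increase the norm, and hence

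$$\|\mathbf w_{t+1}\|^2\le\|\mathbf w_t\|^2+2\mathbf w_t^\top\mathbf g_t+\|\mathbf g_t\|^2\le\|\mathbf w_t\|^2+G^2 .$$

Since $\mathbf w\ge0$, clipping does not decrease the inner product with $\mathbf w$. Therefore

$$\sum_t\mathbf w^\top\mathbf g_t\le\mathbf w^\top\mathbf w_T\le G\|\mathbf w\|\sqrt T. \tag{4}$$

From $\beta_t\le\beta$ and $U_t\ge0$ we get $\mathbf w^\top\mathbf g_t\ge U_t(\bar{\mathbf y}_t)-(1+\beta)U_t(\mathbf y_t)$. Condition (1) and the identity $U_t(\mathbf y_t)=U_t(\mathbf y_t^*)-r_t$ give

$$U_t(\bar{\mathbf y}_t)-(1+\beta)U_t(\mathbf y_t)\ \ge\ (\alpha+\beta)r_t-\beta U_t(\mathbf y_t^*)-\xi_t. \tag{5}$$

Sum (5) over $t$, apply (4), and divide by $(\alpha+\beta)T$. □

For β ≤ 1, the bound (3) implies (2). To see this, multiply (3) by α+β, and use $OPT_T-REG_T\le R\|\mathbf w\|$ and $1+(1+\beta)^2\le8-2\beta^2$.

Under strict feedback, (3) says that the average utility is at least $\frac{\alpha}{\alpha+\beta}OPT_T-O(1/\sqrt T)$. With greedy inference the fraction is $1-1/e$ at α = 1. At α = 1/2, where (2) is vacuous, it exceeds 0.46. The theorem holds on every sample path, so taking expectations also covers feedback that satisfies (1) only in conditional expectation.

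Feedback is often weak simply because the user clicks on few documents. The same algorithm benefits from this automatically.

**COROLLARY 2.** *In the submodular model, suppose $|\bar{\mathbf y}_t\setminus\mathbf y_t|\le s$ in all rounds, where $1\le s\le k$. Let $\delta=s/k$. With greedy inference, Algorithm 1 satisfies (3) with*

$$\beta=\frac{\delta}{e^\delta-\delta}\le\frac sk .$$

PROOF. We give the overlap argument (cf. [13]) for completeness. Let $f=\mathbf w_t^\top\phi_t$, let $A_i$ consist of the first $i$ greedy choices, and put $\Delta_i=f(\bar{\mathbf y}_t)-f(A_i)$. The set $\bar{\mathbf y}_t\setminus A_i$ has at most $N_i=\min\{k,s+k-i\}$ elements. Monotonicity, submodularity and the greedy rule give $\Delta_i\le N_i(\Delta_i-\Delta_{i+1})$. Thus

$$\Delta_k\le\Delta_0\prod_{i=0}^{k-1}\Big(1-\frac1{N_i}\Big)=\Delta_0\Big(1-\frac1k\Big)^s\frac sk\le\delta e^{-\delta}f(\bar{\mathbf y}_t).$$

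Rearranging gives $f(\bar{\mathbf y}_t)\le(1+\beta)f(\mathbf y_t)$, so $\beta_t\le\beta$. □

### 5.2 Adapting to the Amount of Diversity

A user whose utility is nearly additive should lose little to approximate inference. However, the learned utility $\mathbf w_t^\top\phi_t$ may have curvature 1 even when the true curvature is 0. We get around this with an inference guarantee that is linear in the weights. Define

$$\ell_t(\mathbf y)=\sum_{d\in\mathbf y}\big(\phi_t(\mathbf x_t)-\phi_t(\mathbf x_t\setminus\{d\})\big),\qquad \psi_t=\Big(1-\frac1e\Big)\phi_t+\frac1e\,\ell_t .$$

Monotonicity and submodularity give $0\le\ell_t\le\phi_t$, and so $0\le\psi_t\le\phi_t$.

We use the following case of Theorem 3.1 of [20]. For each fixed $\epsilon>0$, there is a randomized polynomial-time algorithm that takes a non-negative monotone submodular $g$ and an additive $\ell$. With high probability it returns a $k$-set $A$ such that, for all $k$-sets $O$,

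$$g(A)+\ell(A)\ge(1-1/e)g(O)+\ell(O)-\epsilon\max_d\max\{g(\{d\}),|\ell(\{d\})|\}.$$

> **Algorithm 2** Curvature-Adaptive Perceptron, with parameters $\epsilon,p\in(0,1)$.
>
> Set $\mathbf w_0=\mathbf 0$. For $t=0,\dots,T-1$:
> 1. Run the algorithm of [20] $O(\log(2T/p))$ times on $g=\mathbf w_t^\top(\phi_t-\ell_t)$ and $\ell=\mathbf w_t^\top\ell_t$. Run greedy once on $\mathbf w_t^\top\phi_t$.
> 2. Present the result $\mathbf y_t$ with the largest value of $\mathbf w_t^\top\phi_t$, and receive $\bar{\mathbf y}_t$.
> 3. Set $\mathbf g_t=\psi_t(\bar{\mathbf y}_t)-(1+\epsilon)\phi_t(\mathbf y_t)$ and $\mathbf w_{t+1}=[\mathbf w_t+\mathbf g_t]_+$.

**THEOREM 3.** *Suppose every $U_t$ has curvature at most $c$, and let $\beta=(c+e\epsilon)/(e-c)$. With probability at least $1-p$, Algorithm 2 satisfies*

$$REG_T\le\frac{\Xi_T+\beta\,OPT_T}{\alpha+\beta}+\frac{4R\|\mathbf w\|}{(\alpha+\beta)\sqrt T}.$$

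PROOF. The function $g$ in step 1 is non-negative, monotone and submodular, because $\ell$ removes from each document only its smallest marginal value. The error term in the guarantee of [20] is at most $\epsilon\max_d\mathbf w_t^\top\phi_t(\{d\})$. This is at most $\epsilon\,\mathbf w_t^\top\phi_t(\mathbf y_t)$, since the greedy set is among the candidates. So with probability at least $1-p$, in every round,

$$(1+\epsilon)\,\mathbf w_t^\top\phi_t(\mathbf y_t)\ge\mathbf w_t^\top\psi_t(O)\quad\text{for all $k$-sets }O.$$

On this event $\mathbf w_t^\top\mathbf g_t\le0$. Also $\|\mathbf g_t\|\le\sqrt5R$, so (4) holds with $G=\sqrt5R$.

The curvature of the true utility gives $\mathbf w^\top\ell_t(\mathbf y)\ge(1-c)\sum_{d\in\mathbf y}U_t(\{d\})\ge(1-c)U_t(\mathbf y)$. Hence $\mathbf w^\top\psi_t\ge(1-c/e)U_t$. Since $1+\beta=(1+\epsilon)/(1-c/e)$,

$$\mathbf w^\top\mathbf g_t\ge(1-c/e)\big(U_t(\bar{\mathbf y}_t)-(1+\beta)U_t(\mathbf y_t)\big).$$

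Combine this with (4) and (5), and use $\sqrt5/(1-1/e)<4$. □

The algorithm is not told $c$. In particular, if the model stacks MAX and LIN features but the user cares only about LIN, the permanent term can be made arbitrarily small.

### 5.3 Exponentiated Algorithm

Rescaling also improves the bound of [17] for multiplicative updates. Let $m\ge2$ and $\|\phi_t(\mathbf y)\|_\infty\le S$.

> **Algorithm 3** Rescaled Exponentiated Algorithm.
>
> Set $\mathbf w_0=(1/m,\dots,1/m)$ and $\theta=\sqrt{\ln m}/(S\sqrt T)$. In each round, perform steps 1–3 of Algorithm 1. Then set $\mathbf w_{t+1}^j=\mathbf w_t^j\exp(\theta\mathbf g_t^j)/Z_t$, where $Z_t$ normalizes the sum to one.

**THEOREM 4.** *With a β-oracle and $\|\mathbf w\|_1=1$, Algorithm 3 satisfies*

$$REG_T\le\frac{\Xi_T+\beta\,OPT_T}{\alpha+\beta}+\Big(1+\frac{(2+\beta)^2}{8}\Big)\frac{S\sqrt{\ln m}}{(\alpha+\beta)\sqrt T}.$$

PROOF. We follow the usual analysis of exponential weights [6]. The coordinates of $\mathbf g_t$ lie in $[-(1+\beta)S,S]$, and $\mathbf w_t^\top\mathbf g_t\le0$. Hoeffding's lemma gives $\ln Z_t\le\theta^2(2+\beta)^2S^2/8$. Moreover,

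$$KL(\mathbf w\|\mathbf w_t)-KL(\mathbf w\|\mathbf w_{t+1})=\theta\,\mathbf w^\top\mathbf g_t-\ln Z_t .$$

Summing and using $KL(\mathbf w\|\mathbf w_0)\le\ln m$, we get $\sum_t\mathbf w^\top\mathbf g_t\le(\ln m)/\theta+\theta T(2+\beta)^2S^2/8$. Use this in place of (4) in the proof of Theorem 1. □

## 6. LOWER BOUNDS

We first treat learners that use inference as a black box, and then efficient learners that may exploit submodular structure. All learners may be randomized and may know $T$ and the parameters of the problem.

### 6.1 Can any term of the bound be improved?

A **black-box learner** learns about the current context only by calling the oracle, as often as it likes. It sees the feature vectors of the answers, presents one of the answers, and then sees the features of the feedback. Algorithms 1 and 3 are of this kind.

**THEOREM 5.** *Let $\alpha,\beta\in(0,1]$, $\xi\ge0$, $M=1+(\beta+\xi)/\alpha$ and $m=3\lceil2M\rceil$. For every $T$ and every black-box learner, there is an instance with a β-oracle, $m$ features, $\|\mathbf w\|=1$, $R\le2M\sqrt m$ and $OPT_T\ge4M/5$, in which (1) holds with equality for $\xi_t=\xi$, and*

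$$\mathbf E[REG_T]\ge\frac{\xi}{\alpha+\beta}+\frac{\beta\,OPT_T}{\alpha+\beta}+\frac{\beta}{13\sqrt T}.$$

PROOF. We construct feedback that is valid for all standard basis vectors $\mathbf w$ at once. Put

$$q=\lceil2M\rceil,\qquad\sigma=\beta/5,\qquad a_1=M(1-2\sigma),\qquad a_0=\frac{q-a_1}{q-1}.$$

Since β ≤ 1, we have $(1+\beta)(1-2\sigma)\ge1+\sigma$. Together with $M\ge1+\beta$, this gives $a_1\ge1$ and $1/2\le a_0\le1$. Let $A$ be the $q\times q$ matrix with $a_1$ on the diagonal and $a_0$ elsewhere. Each of its rows and columns has average 1.

*Contexts.* Index the features by $(i,l)\in[q]\times[3]$. Round $t$ is specified by a sign $\zeta_t$ and a unit vector $\nu_t$ in the plane $\Pi=\{\nu\in\mathbf R^3:\nu^1+\nu^2+\nu^3=0\}$. There are $2q$ *visible* outputs, with feature vectors

$$\mathbf v_{j,\tau}^{(i,l)}=A_{ij}+\tau\sigma\nu_t^l\qquad(j\in[q],\ \tau=\pm1).$$

Let $\mathbf p_t$ be the average of $\mathbf v_{j,\zeta_t}$ over $j$, so that $\mathbf p_t^{(i,l)}=1+\zeta_t\sigma\nu_t^l$. Put

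$$\mathbf u_t=\big((\alpha+\beta)\mathbf p_t+\xi\mathbf 1\big)/\alpha .$$

The entries of $\mathbf u_t$ lie in $[M(1-\sigma),M(1+\sigma)]$. Visible entries lie in $[0,a_1+\sigma]$, so every visible $\mathbf v$ satisfies $0\le\mathbf v\le\mathbf u_t$.

The remaining outputs are *hidden*. For each $(i,l)$, there is one whose only non-zero feature is $(i,l)$, with value $\mathbf u_t^{(i,l)}$. For each visible $\mathbf v$, there is one with features

$$\mathbf z(\mathbf v)=(\alpha+\beta)\mathbf p_t+(1-\alpha)\mathbf v=\alpha\mathbf u_t+(1-\alpha)\mathbf v-\xi\mathbf 1. \tag{6}$$

All feature vectors lie between $0$ and $\mathbf u_t$, which gives the bound on $R$.

*Oracle.* The oracle returns the best visible output, breaking ties by index. To show that it is a β-oracle, it suffices to dominate each hidden vector by $1+\beta$ times a convex combination of visible ones. For $\mathbf z(\mathbf v)$, this is the first expression in (6). For the hidden output supported on $(i,l)$, one of $\mathbf v_{i,\pm1}$ has that entry at least $a_1$, and $(1+\beta)a_1\ge M(1+\sigma)$.

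*User.* When shown $\mathbf v$, the user returns $\mathbf z(\mathbf v)$. If $\mathbf w$ is the basis vector $(i,l)$, then $U_t(\mathbf y_t^*)=\mathbf u_t^{(i,l)}\ge4M/5$, and (6) gives equality in (1). The interaction therefore has the same distribution for all $(i,l)$. By the definition of $\mathbf u_t$,

$$REG_T-\frac{\xi+\beta\,OPT_T}{\alpha+\beta}=\frac1T\sum_t\big(\mathbf p_t-\phi_t(\mathbf y_t)\big)^{(i,l)}. \tag{7}$$

*Choice of the sequence.* Start from $\mu_0=0\in\Pi$. Given $\mu_t$, choose a unit vector $\nu_t\in\Pi$ orthogonal to it. The oracle does not depend on $\zeta_t$, so this fixes the distribution of the sign $\tau_t$ of the presented output. Choose $\zeta_t$ with $|\zeta_t-\mathbf E\tau_t|\ge1$, and put

$$\mu_{t+1}=\mu_t+(\zeta_t-\mathbf E\tau_t)\nu_t .$$

These choices do not depend on the learner's coin flips. Orthogonality gives $\|\mu_T\|^2\ge T$.

A vector in Π with largest entry $x$ lies in the triangle spanned by the permutations of $(x,x,-2x)$, so its norm is at most $\sqrt6\,x$. Hence $\mu_T^l\ge\sqrt{T/6}$ for some $l$. For this $l$, the expectation of (7), averaged over $i$, equals $\sigma\mu_T^l/T\ge\beta/(13\sqrt T)$. Some $i$ attains at least the average. □

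Thus the first two terms of (3) are exact. The third has the right order in $T$ even with optimal feedback and at most twelve features (take α = 1 and ξ = 0). With exact inference, the same feedback permits average regret $O(1/T)$ [10].

The coefficient of the third term is also tight up to a constant for β ≤ 1, if the dimension is unrestricted. Let $T\ge\alpha^{-2}$ and take blocks $0,\dots,T$ of $N$ coordinates each. Round $t$ offers the basis vectors of blocks $t$ and $T$. The vector $\mathbf w$ has one uniformly placed entry 1 in each block $t<T$, one uniformly placed entry $1/\alpha$ in block $T$, and zeros elsewhere. When shown an output of utility zero, the user returns the good vector of block $t$, and otherwise she returns an optimum. This feedback is strictly α-informative, and any learner earns nothing with probability at least $1-T/N$. As $N\to\infty$,

$$\mathbf E[REG_T]-\frac{\beta\,OPT_T}{\alpha+\beta}\ \to\ \frac1{\alpha+\beta}\ \ge\ \frac{R\|\mathbf w\|}{(\alpha+\beta)\sqrt{2T}} .$$

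### 6.2 Does access to the document features help?

In the submodular model the learner may present any $k$-set, so it could try to explore. We show that this does not help an efficient learner.

Say that an instance **defeats** a learner **at level** $(\beta,\epsilon)$ if, with probability at least $1-\epsilon$, all feedback is strictly α-informative and

$$REG_T\ge(1-\epsilon)\frac{\beta}{\alpha+\beta}\,OPT_T .$$

In all instances below, $R\|\mathbf w\|/OPT_T$ is at most a fixed polynomial in the size of the corpus. So the last term of (3) is negligible at sufficiently long polynomial horizons.

The constructions share one mechanism. Each document has one of $q$ topics, and $n_i(\mathbf y)$ counts the documents of topic $i$ in $\mathbf y$. A user with favorite topic $i$ has utility

$$U_t(\mathbf y)=b_t(\mathbf y)+L\,n_i(\mathbf y)/k,$$

where $L\ge0$ and the *base utility* $b_t$ lies in $[0,B]$ on $k$-sets. The contexts, the base utilities and the feedback rule do not depend on $i$. The feedback always has the same topic counts as the presented set. Given $D\ge0$, call round $t$ **masked** if both of the following hold:

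- **(M1)** $b_t(\bar{\mathbf y}_t)-b_t(\mathbf y_t)\ge\alpha\big(B+L-b_t(\mathbf y_t)\big)$.
- **(M2)** For each topic, some $k$-set within that topic has base utility at least $b_t(\mathbf y_t)+D$.

**LEMMA 6.** *Let $q\ge\eta^{-2}$, and suppose all rounds are masked with probability at least $1-\eta$. Then for some favorite topic, with probability at least $1-2\eta$, all feedback is strictly α-informative and*

$$REG_T\ge(1-\eta)\frac{D+L}{B+L}\,OPT_T .$$

PROOF. The distribution of the interaction does not depend on the favorite topic. So for some $i$, the share $\frac1{kT}\sum_tn_i(\mathbf y_t)$ has mean at most $1/q$. By Markov's inequality, it exceeds η with probability at most η. Make $i$ the favorite.

We have $U_t(\mathbf y_t^*)\le B+L$, and so $r_t\le B+L-b_t(\mathbf y_t)$. Since the feedback preserves topic counts, (M1) makes it strictly α-informative. By (M2), $r_t\ge D+L(1-n_i(\mathbf y_t)/k)$. If all rounds are masked and the share is at most η, then $REG_T\ge(1-\eta)(D+L)$, while $OPT_T\le B+L$. □

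**THEOREM 7.** *Assume NP ⊄ P/poly. Fix $\alpha\in(0,1]$, $\epsilon>0$, a polynomial $T(\cdot)$ and a polynomial-time learner. For infinitely many $m$, there is an instance with $m$ Boolean document features, MAX aggregation and horizon $T(m)$ that defeats the learner at level $(1/(e-1),\epsilon)$.*

PROOF. Fix a small $\eta>0$ such that $D=1/e-\eta$ is rational. Feige [5, proof of Theorem 5.3] showed that, given $k$ and $n$ subsets of an $N$-element universe, it is NP-hard to distinguish two cases:

- *Yes:* some $k$ of the sets cover the universe.
- *No:* any $k$ of the sets cover at most a fraction $1-D$.

Call $(n,N,k)$ the *shape* of the set system.

*Corpus.* Let $q=\lceil\eta^{-2}\rceil$, $B=1$ and $L=D(1-\alpha)/\alpha$. Create one document for each pair of a set and a topic. Each universe element is a feature, present in the documents whose set contains it. Each document also has one private feature.

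A user with favorite topic $i$ puts weight $1/N$ on each element feature, $L/k$ on the private features of topic $i$, and zero elsewhere. Under MAX aggregation her utility has the form above, with $b_t$ the fraction of the universe covered. The same weight vector serves all set systems of one shape.

*Feedback.* Every round uses a yes-instance with a designated cover by $k$ sets. The user returns this cover, labeled with the topics of the presented documents. Call a round *lucky* if $b_t(\mathbf y_t)>1-D$. In any other round, the gain $G=1-b_t(\mathbf y_t)$ is at least $D$, so $\alpha(G+L)\le G$. This is (M1). Labeling the cover with a single topic gives (M2).

*Avoiding lucky rounds.* Fix a shape. Try to choose yes-instances $I_0,\dots,I_{T-1}$ of this shape, one after another, so that each round is lucky with probability at most $\eta/T$.

Suppose this process gets stuck at round $t$. Consider a circuit that has $I_0,\dots,I_{t-1}$ and their covers built in. It simulates the first $t$ rounds, gives the learner the corpus of its input set system, and accepts if the presented set covers more than $1-D$. It never accepts a no-instance, and it accepts each yes-instance with probability above $\eta/T$.

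Repeat the simulation $\lceil(nN+1)T/\eta\rceil$ times. The error probability falls below $2^{-nN}$, so one fixed choice of random bits works for all inputs of this shape, as in [1]. The resulting circuit has polynomial size.

There are polynomially many shapes of each size. If the process got stuck for all but finitely many shapes, we would have NP ⊆ P/poly. So it succeeds for infinitely many shapes, and for these Lemma 6 applies. Finally,

$$\frac{D+L}{B+L}=\frac{\beta'}{\alpha+\beta'}\qquad\text{with}\qquad\beta'=\frac{D}{B-D}. \tag{8}$$

As $\eta\to0$, we have $\beta'\to1/(e-1)$. □

Together, Theorems 1 and 7 locate the polynomial-time threshold for the MAX model of [17] at $(e-1)\alpha/(1+(e-1)\alpha)$.

### 6.3 Are the refined guarantees tight?

For Corollary 2 and Theorem 3 we give unconditional lower bounds. A **$K$-query learner** accesses the features of the current corpus by evaluating $\phi_t$ on at most $K$ subsets, of any size, before it presents $\mathbf y_t$. Its computation is unrestricted.

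**THEOREM 8.** *For every $\epsilon>0$, there are $\kappa,\alpha_0>0$ and integers $J,m$ such that the following hold in the submodular model with $m$ features.*

*(a) Let $\alpha,c\in(0,1]$ and $T(K+1)\le\kappa e^{\kappa k}$. Every $K$-query learner is defeated at level $(c/(e-c),\epsilon)$ by an instance whose utilities have curvature at most $c$.*

*(b) Let $\alpha\le\alpha_0$, let $s\le k$ be a positive multiple of $J$, and let $T(K+1)\le\kappa e^{\kappa s}$. Every $K$-query learner is defeated at level $(s/k,\epsilon)$ by an instance in which the user changes at most $s$ documents per round.*

PROOF. Take a large integer $J\ge3$, and put

$$\eta=e^{-J},\quad q=\lceil\eta^{-2}\rceil,\quad C=\lceil2J/\eta\rceil,\quad\kappa=\frac{\eta}{6J},\quad\alpha_0=\frac1{e^J+qC}.$$

The $m=q+1$ features are $b_t$ and the functions $Ln_i/k$. Let $h=k$ in part (a), and $h=s/J$ in part (b).

*A planted function.* The *pool* $Q$ contains, for each topic, $h$ groups of $C$ documents. In every round, one document of each group is marked, uniformly and independently. Let $H$ be the set of marked documents. Define

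$$\chi(u)=\begin{cases}e^{-u},&0\le u\le\eta,\\ e^{-\eta}\max\{0,1+\eta-u\},&u>\eta.\end{cases}$$

This function is convex, non-increasing and 1-Lipschitz. It satisfies $0\le\chi(u)\le e^{-u}$ and $\chi(1)\le\eta$. For $A\subseteq Q$, let

$$f(A)=\min\Big\{1-\eta,\ 1-e^{-|A\setminus H|/h}\,\chi\big(|A\cap H|/h\big)\Big\}.$$

Write $a=|A\setminus H|/h$ and $u=|A\cap H|/h$. The marginal values of the second expression in the minimum are $e^{-a}(1-e^{-1/h})\chi(u)$ and $e^{-a}(\chi(u)-\chi(u+1/h))$. Both lie in $[0,1/h]$ and do not increase as $A$ grows. Truncation at a constant preserves these properties, so $f$ is monotone and submodular. Also, $f(A)=1-\eta$ whenever $A$ contains $h$ marked documents.

*The marks are not found.* Let $f^\circ(A)=1-\max\{\eta,e^{-|A|/h}\}$. Then $f(A)=f^\circ(A)$ if $|A|\ge Jh$ or $|A\cap H|\le\eta h$. For a fixed $A$ with $|A|<Jh$, the count $|A\cap H|$ is a sum of independent indicators, one per group, with mean at most $\eta h/2$. The Chernoff bound gives $\Pr[f(A)\ne f^\circ(A)]\le e^{-\eta h/6}$.

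Condition on the earlier rounds and on the learner's random bits, and answer its queries using $f^\circ$ in place of $f$. This determines at most $K$ queries and one presented set, all independent of $H$. If $f$ and $f^\circ$ agree on the pool parts of these sets, the true round proceeds identically. Since $T(K+1)\le\eta e^{\eta h/6}$, a union bound shows that, with probability at least $1-\eta$,

$$f(\mathbf y_t\cap Q)=f^\circ(\mathbf y_t\cap Q)\quad\text{in every round.} \tag{9}$$

We now check that (9) makes every round masked. After applying Lemma 6, the marks can be fixed by averaging.

*Part (a).* The corpus is $Q$, and

$$b_t(A)=f(A)+\frac{1-c}{c}\cdot\frac{|A|}{k}.$$

Each document has additive utility at least $(1-c)/(ck)$, and $f$ contributes at most $1/k$ more. So the curvature is at most $c$.

Put $B=1/c-\eta$, $D=1/e-\eta$ and $L=D(1-\alpha)/\alpha$. The user returns $k$ marked documents with the presented topic counts, which is possible because each topic has $k$ of them. Any $k$ marked documents have base utility $B$, while (9) gives $b_t(\mathbf y_t)=B-D$. Both (M1) and (M2) follow. Identity (8) holds here too, with $\beta'=(1-e\eta)\,c/(e-c)$. Lemma 6 therefore gives

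$$REG_T\ge(1-\eta)(1-e\eta)\frac{\beta}{\alpha+\beta}\,OPT_T\qquad\text{for }\beta=\frac{c}{e-c}.$$

*Part (b).* Add $k$ *plain* documents of each topic to the corpus, and let

$$b_t(A)=|A\setminus Q|+he^Jf(A\cap Q).$$

Put $P=h(e^J-1)$, $B=k+P$, $D=0$ and $L=(s-2h)/\alpha$. Write $z=|\mathbf y_t\cap Q|$. By (9) and the inequality $e^x-1\ge x$,

$$b_t(\mathbf y_t)=k-z+P-h\big(e^{[s-z]_+/h}-1\big)\le B-\max\{z,s\}.$$

Within any one topic, $h$ marked and $k-h$ plain documents have base utility $B-h$. This proves (M2).

The user removes $s$ documents from $\mathbf y_t$, taking pool documents first. She fills each vacancy with a document of the same topic that is not currently in the set. She takes a marked one while the set has fewer than $h$ marked documents, and a plain one afterwards. Such a document is always available.

The resulting set has at least $h$ marked documents and at most $[z-s]_++h$ pool documents. Hence $b_t(\bar{\mathbf y}_t)\ge B-[z-s]_+-h$, and the gain is at least $s-h$. On the other hand,

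$$B-b_t(\mathbf y_t)\le P+|Q|\le h/\alpha_0\le h/\alpha .$$

So $\alpha(B+L-b_t(\mathbf y_t))\le s-h$, which proves (M1). Since $P+L\le s/\alpha$, Lemma 6 gives

$$REG_T\ge(1-\eta)\frac{L}{k+P+L}\,OPT_T\ge(1-\eta)\Big(1-\frac2J\Big)\frac{s/k}{\alpha+s/k}\,OPT_T .$$

Taking $J$ large enough in terms of ε completes both parts. □

## 7. CONCLUSIONS

We determined how weak feedback and approximate inference combine in coactive learning. The best attainable fraction of the optimal utility is α/(α+β), and a perceptron with one extra scaling step attains it. Black-box learners can improve neither its noise term nor its rate in $T$. Efficient learners cannot improve the fraction for submodular utilities unless NP ⊆ P/poly. Low curvature and short feedback both reduce the effective β, and the algorithms benefit without knowing either quantity.

Two questions remain open. Our lower bound for short feedback requires small α, so the exact fraction for larger α is unknown. We also do not know the optimal guarantee when low curvature and short feedback occur together.
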